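\documentclass{article}

\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\dnet}{d_{\mathrm{net}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\y}{\mathbf y}
\newcommand{\ty}{\tilde{\mathbf y}}
\newcommand{\eps}{\varepsilon}

\title{Stable modules do not imply a stable network:\\ lower bounds for the two-step Graphical Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Graphical Lasso groups variables into modules by single linkage, then infers a network in each module. Devijver, Gallopin and Molinier proved that the dendrogram of the first step is stable when one of $n$ observations is resampled. We study how far this extends to the network, for $p$ Gaussian variables with unit variances, where $p$ is large and $\log p$ is small compared with $n$. For a fixed penalty in $(0,1/5]$, the expected largest change of a partial correlation has worst-case order $\min\{p/n,\sqrt p/n^{3/4},1\}$, up to a factor $(\log p)^{1/4}$. The lower bound holds for every data-driven choice of the cut and of the penalties within a fixed interval $[\lambda_0,1/5]$, $\lambda_0>0$. When $\lambda_0p$ exceeds a constant times $n^{3/2}$, we construct a sparse model in which, with high probability, both samples give the true modules, yet an edge with absolute partial correlation at least $1/9$ disappears for all these penalties at once.
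\end{abstract}

\section{Introduction}

A statistical conclusion is hard to trust if it changes when one observation is exchanged for another from the same population. Algorithmic stability \cite{BE} makes this requirement quantitative. It matters in network inference, where there are often more variables than observations and the strongest edges are interpreted one by one.

In a Gaussian graphical model, the edges are the nonzero off-diagonal entries of the inverse covariance matrix. From a sample covariance matrix $S$ and a penalty $\lambda>0$, the Graphical Lasso \cite{BEA,FHT} estimates this matrix by
\[
\hat\Theta(\lambda;S)=\underset{\Theta\succ0}{\operatorname{argmax}}\ \{\log\det\Theta-\operatorname{tr}(S\Theta)-\lambda\|\Theta\|_1\},
\qquad \|\Theta\|_1=\sum_{j,k}|\Theta_{jk}|.
\]
The computation splits in two \cite{WFS,MH}:
\begin{enumerate}
\item[Step 1] Form the \emph{modules}, the connected components of the graph $\{|S_{jk}|>\lambda\}$;
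\item[Step 2] Solve the problem within each module.
\end{enumerate}
Step 1 is a cut of the single-linkage dendrogram of $S$ \cite{TWS}. In practice, the threshold of this cut and the penalty of each module may all be selected separately \cite{TWS,DG}.

Devijver, Gallopin and Molinier \cite{DGM} proved that resampling one observation moves the merge heights of the dendrogram by at most $2p/((n-1)\sqrt\alpha)$, with probability $1-\alpha$. Their argument bounds the change by the largest change of an entry of $S$, so Gaussian tail bounds even give stability whenever $\log p=o(n)$. Their evidence for the stability of the final network is experimental, and they leave open a proof for the full method with model selection.

Several results concern the sensitivity of $\hat\Theta$ itself. Louvet et al.\ \cite{LRVW} compute its influence function for fixed $p$, and Chen et al.\ \cite{CXZ} study the stability of its law. The closest bound to ours is \cite[Lemma D.1]{LKA}. It bounds the leave-one-out change of $\hat\Theta$ in $\ell_1$ norm by $p^2/\lambda^2$ times the entrywise change of $S$, which is small only for $p\ll\sqrt n$. In the negative direction, Xu et al.\ \cite{XCM} show that sparse regression is not uniformly stable, using worst-case data with duplicated features. We know of no earlier result that locates the dimension at which the Graphical Lasso loses stability under Gaussian sampling.

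Our main idea is that \textbf{the penalty can push the fitted covariance to the boundary of the positive definite cone in two places at once}. A very small change in the data then decides which place carries a strong edge. The push comes from many variables attached to the same two neighbors. A related effect underlies the inconsistency examples of \cite{Mei,RWRY,HLCH}. We solve the problem by matrix completion, a device also used in \cite{ZFS}.

Write
\[
r(n,p)=\min\Big\{\frac pn,\ \frac{\sqrt p}{n^{3/4}},\ 1\Big\}.
\]
For Gaussian variables with unit variances, our contributions are the following.
\begin{itemize}
\item For a fixed penalty and $\log p\le n$, the expected largest change of a partial correlation is $O(r(n,p)(\log p)^{1/4})$, whatever the model (Theorem~\ref{thm:up}).
\item Let $\lambda_0\le1/5$ exceed large multiples of $\sqrt{\log p/n}$ and of $1/p$. We construct a model in which this change is at least of order $r(n,\lambda_0p)$ with high probability, however the cut and the penalties are chosen in $[\lambda_0,1/5]$. Once $\lambda_0p/n^{3/2}$ is large, a strong edge disappears (Theorem~\ref{thm:low}).
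\end{itemize}
At a fixed penalty in $(0,1/5]$, the rate $p/n$ of \cite{DGM} thus extends to the network, where it is sharp for large $p\le\sqrt n$. Worst-case stability ends at $p=n^{3/2}$, up to a factor of order $\sqrt{\log n}$.

Section~\ref{sec:up} proves the upper bound. Section~\ref{sec:low} builds the model, solves the Graphical Lasso near it, and proves the lower bound. Section~\ref{sec:disc} discusses the scope of the results.

\section{Theoretical result for the stability of the inferred network}\label{sec:up}

Let $\y_1,\dots,\y_n,\ty_n$ be independent with law $\mathcal N_p(0,\Sigma)$, where $\Sigma_{jj}=1$ for all $j$. Set
\[
S=\frac1n\sum_{l=1}^n\y_l\y_l^\top,\qquad \tilde S=S+\frac1n(\ty_n\ty_n^\top-\y_n\y_n^\top).
\]
Dividing by $n-1$, as in \cite{DGM}, only rescales $\lambda$ and $\hat\Theta$. We write $\langle A,B\rangle=\operatorname{tr}(AB)$, $\|A\|_{\max}=\max_{j,k}|A_{jk}|$, and $A_K$ for the principal submatrix on a set $K$.

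The cophenetic distance of \cite{DGM} is the largest change in the merge height of a pair of variables. We use its analogue for edge weights.

\begin{defi}
The partial correlations of $\Theta\succ0$ are $\pi_{jk}(\Theta)=-\Theta_{jk}/\sqrt{\Theta_{jj}\Theta_{kk}}$, and
\[
\dnet(\Theta,\tilde\Theta)=\max_{j\ne k}|\pi_{jk}(\Theta)-\pi_{jk}(\tilde\Theta)|.
\]
\end{defi}

Recall the optimality conditions \cite{BEA,FHT}. For $S\succeq0$ and $\lambda>0$ the solution exists, and it is the unique $\Theta\succ0$ whose inverse $W$ satisfies
\begin{equation}\label{eq:kkt}
\|W-S\|_{\max}\le\lambda,\qquad W_{jk}-S_{jk}=\lambda\operatorname{sign}\Theta_{jk}\quad\text{whenever }\Theta_{jk}\ne0.
\end{equation}
Taking the inner product with $\Theta$ gives
\begin{equation}\label{eq:budget}
\langle S,\Theta\rangle+\lambda\|\Theta\|_1=p.
\end{equation}
In this section, $\Theta=\hat\Theta(\lambda;S)$ and $\tilde\Theta=\hat\Theta(\lambda;\tilde S)$. The argument combines convexity and exchangeability, in the manner of \cite{BE}.

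\begin{prop}\label{prop:convex}
Let $\omega$ be the operator norm of $X=\log(\Theta^{-1/2}\tilde\Theta\Theta^{-1/2})$. Then
\[
\dnet(\Theta,\tilde\Theta)\le2\omega,\qquad e^\omega+e^{-\omega}-2\le\langle\Theta-\tilde\Theta,\tilde S-S\rangle.
\]
\end{prop}

\begin{proof}
The path $\Theta(t)=\Theta^{1/2}e^{tX}\Theta^{1/2}$, $t\in[0,1]$, joins $\Theta$ to $\tilde\Theta$. By the Cauchy--Schwarz inequality, $|\Theta'_{jk}(t)|\le\omega\sqrt{\Theta_{jj}(t)\Theta_{kk}(t)}$. Each partial correlation therefore moves at speed at most $2\omega$.

By \eqref{eq:kkt}, $\langle\Theta,\Theta^{-1}-S\rangle=\lambda\|\Theta\|_1\ge\langle\Theta,\tilde\Theta^{-1}-\tilde S\rangle$. Adding the symmetric inequality gives
\[
\langle\Theta-\tilde\Theta,\tilde S-S\rangle\ge\langle\Theta-\tilde\Theta,\tilde\Theta^{-1}-\Theta^{-1}\rangle=\operatorname{tr}(e^X+e^{-X}-2I)\ge e^\omega+e^{-\omega}-2.\qedhere
\]
\end{proof}

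\begin{theorem}\label{thm:up}
There is an absolute constant $C$ such that, for $2\le p\le e^n$, every $\Sigma$ with unit diagonal and every deterministic $\lambda>0$,
\[
\mathbb E\,\dnet(\Theta,\tilde\Theta)\le\frac{8p}n,\qquad
\mathbb E\,\dnet(\Theta,\tilde\Theta)^2\le\frac{Cp\sqrt{\log p}}{\lambda n^{3/2}}.
\]
\end{theorem}

\begin{proof}
We have $\tilde\Theta-\Theta\preceq(e^\omega-1)\Theta$ and $\Theta-\tilde\Theta\preceq(e^\omega-1)\tilde\Theta$. Proposition~\ref{prop:convex} then gives
\[
(e^\omega-1)(1-e^{-\omega})\le\frac{e^\omega-1}n\big(\y_n^\top\Theta\y_n+\ty_n^\top\tilde\Theta\ty_n\big).
\]
By exchangeability and \eqref{eq:budget}, each quadratic form has expectation $\mathbb E\langle S,\Theta\rangle\le p$. The first bound follows from $\dnet\le2\min(\omega,1)\le4(1-e^{-\omega})$.

For the second bound, use $\omega^2\le e^\omega+e^{-\omega}-2$, the symmetry between the samples, and the independence of $\ty_n$ and $\Theta$:
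\[
\mathbb E\,\omega^2\le2\,\mathbb E\langle\Theta,\tilde S-S\rangle=\frac2n\mathbb E\langle\Theta,\Sigma-S\rangle\le\frac{2p}{\lambda n}\mathbb E\|S-\Sigma\|_{\max}.
\]
The last step uses \eqref{eq:budget}. Bernstein's inequality and a union bound give $\mathbb E\|S-\Sigma\|_{\max}=O(\sqrt{\log p/n})$.
\end{proof}

\section{Lower bound}\label{sec:low}

The exponent $3/2$ has a simple origin. For fixed $\lambda_0$, we build a module of order $n$ variables whose network switches, when one observation is resampled, with probability at least of order $n^{-1/2}$. We then take of order $\sqrt n$ independent copies.

Throughout this section $\lambda\in[0,1/5]$, and constants are absolute unless stated otherwise.

\subsection{Design of a module}

The \emph{core} $V$ consists of eight variables: $K_0=\{a,b\}$ and $P_i=\{c_i,d_i,e_i\}$ for $i=1,2$. On $K_i=K_0\cup P_i$, in the order $a,b,c_i,d_i,e_i$, define
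\[
Q=\frac13\begin{pmatrix}3&0&0&1&1\\0&3&0&1&1\\0&0&3&1&1\\1&1&1&3&-1\\1&1&1&-1&3\end{pmatrix},
\qquad v=(2,2,2,-3,-3)^\top.
\]
The matrix $Q$ is the covariance of $\zeta_1,\zeta_2,\zeta_3$ and $(\zeta_1+\zeta_2+\zeta_3)/3\pm\sqrt{2/3}\,\zeta_4$, for independent standard normal $\zeta_l$. Its kernel is $\mathbb Rv$. The all-ones matrix $J$ satisfies $Jv=0$, so $Q+\lambda J$ is positive semidefinite with the same kernel for every $\lambda$. This is what allows us to treat all penalties at once.

Let $\one_x$ be the basis vector of a variable $x$. Set $E^{xy}=\one_x\one_y^\top+\one_y\one_x^\top$ and $E=E^{ab}$, so that $v^\top Ev=8$.

The other variables are \emph{leaves}. Each leaf has a \emph{type} $u\in\mathbb R^V$, whose two nonzero coordinates are its \emph{parents}. For an integer $N\ge1$, the types are as follows; the last column is used below.
\begin{center}
\begin{tabular}{l|c|c}
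\hline
Type $u$ & Leaves of each type & $s_u$\\\hline
$\one_a-\one_b$ & $N$ & $1$\\
$\one_{d_i}-\one_{e_i}$, \ $i=1,2$ & $N$ & $4/3$\\
$\one_x+\one_y$, \ $x\in\{a,b,c_i\}$, $y\in\{d_i,e_i\}$, $i=1,2$ & $4N$ & $4/3+2\lambda$\\\hline
\end{tabular}
\end{center}
The first two rows are the \emph{difference} types, and the last row contains the \emph{sum} types. A module has $51N+8$ variables. In its graph $\mathcal G$, the sets $K_1$ and $K_2$ are cliques and each leaf is joined to its parents.

\begin{defi}
Let a symmetric matrix $W$ be specified on the diagonal and on the edges of $\mathcal G$. For a leaf $j$ with parent set $U$, let $\beta_j\in\mathbb R^V$ be $W_U^{-1}W_{Uj}$ padded with zeros, and let $\sigma_j^2=W_{jj}-W_{jU}W_U^{-1}W_{Uj}$. The \emph{completion} of $W$ is given, for distinct leaves $j,k$, by
\[
W_{P_1P_2}=W_{P_1K_0}W_{K_0}^{-1}W_{K_0P_2},\qquad W_{Vj}=W_V\beta_j,\qquad W_{jk}=\beta_j^\top W_V\beta_k.
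\]
\end{defi}

Suppose that $W_{K_1},W_{K_2}\succ0$ and all $\sigma_j^2>0$. The completion is then the covariance of a nondegenerate Gaussian vector in which $P_1$ and $P_2$ are independent given $K_0$, and each leaf is a regression on its parents with independent noise. Factorizing the density gives, with blocks padded by zeros,
\begin{equation}\label{eq:inverse}
W^{-1}=W_{K_1}^{-1}+W_{K_2}^{-1}-W_{K_0}^{-1}+\sum_{j\text{ leaf}}\sigma_j^{-2}(\one_j-\beta_j)(\one_j-\beta_j)^\top.
\end{equation}

\begin{defi}
Let $\rho=2/9$. In the formulas below, $j$ is a leaf of type $u$ and $x$ is a parent of $j$. For small $\kappa\ge0$, the \emph{module covariance} $\Sigma^\kappa$ is the completion of
\[
\Sigma^\kappa_{K_i}=Q+\kappa E,\qquad\Sigma^\kappa_{jj}=1,\qquad\Sigma^\kappa_{xj}=\rho u_x.
\]
For a symmetric $A$ near $\Sigma^0$ and a small real $\mu$, the \emph{candidate} $W(A,\lambda,\mu)$ is the completion of
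\[
W_{K_i}=A_{K_i}+\lambda J-\mu E,\qquad W_{jj}=A_{jj}+\lambda,\qquad W_{xj}=A_{xj}-\lambda u_x.
\]
\end{defi}

A completion inverts only $2\times2$ blocks, and these are nonsingular here. Hence every entry of the candidate, every $\beta_j$ and every $\sigma_j^2$ is a smooth function of $\lambda$, $\mu$ and a bounded number of entries of $A$. These functions come from a finite list that does not depend on $N$. In particular, $\|\Sigma^\kappa-\Sigma^0\|_{\max}=O(\kappa)$.

At $A=\Sigma^0$ and $\mu=0$, the type $u$ is an eigenvector of its parent block, with eigenvalue $s_u$. So $\beta_j=b_uu$, where $b_u=(\rho-\lambda)/s_u>0$. The next proposition gives the optimality condition on the non-edges, with a margin.

\begin{prop}\label{prop:margin}
Let $\Delta=W(\Sigma^0,\lambda,0)-\Sigma^0$. If $j\ne k$ are not adjacent in $\mathcal G$, then $|\Delta_{jk}|\le\frac{58}{63}\lambda$.
\end{prop}

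\begin{proof}
\textbf{Core.} On each $K_i$, $\Delta=\lambda J$. For $x\in P_1$ and $y\in P_2$, put $t_x=\Sigma^0_{ax}$ and $t_y=\Sigma^0_{ay}$, both in $\{0,1/3\}$. Then $\Sigma^0_{xy}=2t_xt_y$ and
\[
\Delta_{xy}=\frac{2(t_x+\lambda)(t_y+\lambda)}{1+2\lambda}-2t_xt_y
=\lambda\Big(1-\frac{(1-2t_x)(1-2t_y)}{1+2\lambda}\Big)\in\Big[0,\frac{58}{63}\lambda\Big].
\]

\textbf{Leaves.} Let $b_u^0$ be the value of $b_u$ at $\lambda=0$. It is $2/9$ for the first type and $1/6$ for the others. We have $0\le b_u^0-b_u\le\lambda$, since this difference is $\lambda/s_u$ for a difference type and $4\lambda/(3s_u)$ for a sum type. Take distinct leaves $j,k$ of types $u,u'$, and a core variable $z$ that is not a parent of $j$. Then
\begin{align*}
\Delta_{jz}&=b_u\,u^\top\Delta_V\one_z-(b_u^0-b_u)\,u^\top\Sigma_V^0\one_z,\\
\Delta_{jk}&=b_ub_{u'}\,u^\top\Delta_Vu'-(b_u^0b_{u'}^0-b_ub_{u'})\,u^\top\Sigma_V^0u',
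\end{align*}
where $0\le b_u^0b_{u'}^0-b_ub_{u'}\le\lambda(b_u^0+b_{u'}^0)$.

If $u$ is a difference type, then $\Delta_Vu=0$ and $\Sigma_V^0u=s_uu$. Hence $\Delta_{jz}=0$. If $u'=u$, then $|\Delta_{jk}|\le4\rho\lambda/s_u\le8\lambda/9$. If $u'\ne u$, then $|u^\top u'|\le1$ and $|\Delta_{jk}|\le\frac49\cdot\frac43\lambda$.

By symmetry, only sum types $u,u'$ remain. The vector $\Sigma_V^0u$ has nonnegative entries, because the only negative core entry, $\Sigma^0_{d_ie_i}=-1/3$, is always added to an entry $1/3$. Thus $u^\top\Sigma_V^0\one_z\in[0,2/3]$ and $u^\top\Sigma_V^0u'\in[0,8/3]$. Each of the two displayed expressions is then a difference of two numbers in $[0,8\lambda/9]$.
\end{proof}

Put $q=2(\rho-\lambda)^2/(1+\lambda)$. At $A=\Sigma^0$ and $\mu=0$, a leaf of type $u$ adds
\[
\frac{\beta_j\beta_j^\top}{\sigma_j^2}=\frac q{2s_u(s_u-q)}\,uu^\top
\]
to the core block of \eqref{eq:inverse}. Denote this coefficient by $f$, $h$ and $g$ for the first, second and third rows of the table. These are positive smooth functions on $[0,1/5]$. Let $f_*=\min f$.

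\begin{prop}\label{prop:numbers}
We have $f<1/10$, $1/2<h/f\le9/16$ and $3/10<g/f\le9/16$. Moreover, $\psi=(\frac94f-2h)/(2h+12g)$ has a positive derivative on $[0,1/5]$.
\end{prop}

\begin{proof}
We have $0<q\le8/81$ and $-1<q'<0$. So $f\le4/73$, and the derivative of $1/(1-q)$ lies in $(-5/4,0)$. Put $\bar h=h/f$ and $\bar g=g/f$. Their inverses are $s+s(s-1)/(1-q)$, with $s=4/3$ and $s=4/3+2\lambda\le26/15$ respectively. This gives
\[
\tfrac{16}9\le1/\bar h<2,\qquad\tfrac{16}9\le1/\bar g<3.15,\qquad-\tfrac59<(1/\bar h)'<0,\qquad(1/\bar g)'>3.
\]
The stated bounds follow, together with $0<\bar h'<1/5$ and $\bar g'<-3/10$. The derivative of $\psi+1=(\frac94+12\bar g)/(2\bar h+12\bar g)$ has numerator
\[
-12\bar g'(\tfrac94-2\bar h)-2\bar h'(\tfrac94+12\bar g)\ge12\cdot\tfrac3{10}\cdot\tfrac98-\tfrac25\cdot9>0.\qedhere
\]
\end{proof}

\subsection{The Graphical Lasso on a module: which edge is kept?}

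Informally, the leaves of type $\one_a-\one_b$ increase $\mu$ until one of the two cliques is almost singular. The clique that reaches this point first keeps its edge $d_ie_i$. We begin by locating the singularity.

\begin{prop}\label{prop:singular}
In a neighborhood of $\{Q\}\times[0,1/5]\times\{0\}$, there are smooth functions $m(B,\lambda)$ and $H(B,\lambda,\mu)$, with $m(Q,\lambda)=0$ and $H(Q,\lambda,0)=vv^\top/8$, such that for symmetric $B$ and $\mu<m$,
\[
B+\lambda J-\mu E\succ0,\qquad(B+\lambda J-\mu E)^{-1}=\frac H{m-\mu}.
\]
Moreover, for every small $\kappa\ge0$,
\begin{equation}\label{eq:m}
m(B,\lambda)=\tfrac18v^\top Bv+O\big(|(B-\kappa E)v|^2\big).
\end{equation}
\end{prop}

\begin{proof}
The adjugate of $Q+\lambda J$ is $\chi vv^\top$, with $\chi=\chi(\lambda)>0$. So $\det(B+\lambda J-\mu E)$ has derivative $-8\chi$ in $\mu$ at $(Q,\lambda,0)$. By the implicit function theorem and compactness, this determinant is $m(B,\lambda)-\mu$ times a smooth positive function, which equals $8\chi$ at $(Q,\lambda,0)$. Let $H$ be the adjugate divided by that function. Four eigenvalues stay positive, so the matrix is positive definite when $\mu<m$.

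The matrix $X=B+\lambda J-mE$ is singular, and its compression to $v^\perp$ is uniformly positive definite. Its Schur complement therefore vanishes, which gives $v^\top Xv=O(|Xv|^2)$. With $w=(B-\kappa E)v$, we have $Xv=w-(m-\kappa)Ev$. Hence
\[
8(m-\kappa)=v^\top w+O\big(|w|^2+(m-\kappa)^2\big).
\]
Since $m-\kappa$ and $w$ are small, this gives first $m-\kappa=O(|w|)$ and then \eqref{eq:m}.
\end{proof}

Taking $B=Q$, $\lambda=0$ and $\mu=-\kappa$ shows that $\Sigma^\kappa\succ0$ for small $\kappa>0$.

\begin{defi}
Set $m_i=m(A_{K_i},\lambda)$ and
\[
\tau(A,\lambda)=N(m_2-m_1),\qquad\eps=\|A-\Sigma^0\|_{\max}+1/N.
\]
The pair $(A,\lambda)$ is \emph{admissible} if $A\succeq0$, $\eps\le\gamma_0\lambda$ and $\min(m_1,m_2)\ge2/(f_*N)$. Here $\gamma_0>0$ is an absolute constant, small enough for the next two proofs.
\end{defi}

For $\mu<\min(m_1,m_2)$, put $\ell_i=1/(N(m_i-\mu))$ and $H_i=H(A_{K_i},\lambda,\mu)$. Note that $\tau=1/\ell_2-1/\ell_1$. By \eqref{eq:inverse}, the core block of $W(A,\lambda,\mu)^{-1}/N$ is
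\begin{equation}\label{eq:omega}
\Omega=\ell_1H_1+\ell_2H_2+F,\qquad F=\frac1N\sum_{j\text{ leaf}}\frac{\beta_j\beta_j^\top}{\sigma_j^2}-\frac1NW_{K_0}^{-1}.
\end{equation}
When $\mu=O(\eps)$, the following hold up to errors $O(\eps(1+\ell_1+\ell_2))$:
\begin{equation}\label{eq:entries}
\begin{aligned}
\Omega_{ab}&\simeq\tfrac12(\ell_1+\ell_2)-f,&\qquad\Omega_{d_ie_i}&\simeq\tfrac98\ell_i-h,\\
\Omega_{xy}&\simeq4g-\tfrac34\ell_i,&\Omega_{d_id_i},\ \Omega_{e_ie_i}&\simeq\tfrac98\ell_i+h+12g,
\end{aligned}
\end{equation}
where $x\in\{a,b,c_i\}$ and $y\in\{d_i,e_i\}$.

\begin{prop}\label{prop:solution}
Let $(A,\lambda)$ be admissible and $\Theta=\hat\Theta(\lambda;A)$.
\begin{enumerate}
\item[(i)] If $|\tau|\le1$, then $\Theta=W(A,\lambda,\mu)^{-1}$ for some $\mu$ with $\Omega_{ab}=0$ and $\ell_1,\ell_2\in[0.9f,1.1f]$.
\item[(ii)] If $\tau\ge4/f_*$, then $|\pi_{d_1e_1}(\Theta)|\ge1/9$ and $\Theta_{d_2e_2}=0$. If $\tau\le-4/f_*$, the same holds with the indices $1$ and $2$ exchanged.
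\end{enumerate}
\end{prop}

\begin{proof}
\textbf{Choice of $\mu$.} Let $m_*=\min(m_1,m_2)=O(\eps)$, and let $\mu$ range over $[m_*-2/(fN),m_*)$. Then $0\le\mu=O(\eps)$ and $\ell=\max(\ell_1,\ell_2)\ge f/2$. At the left endpoint, $\Omega_{ab}\le-f/2+O(\eps)<0$. At the right endpoint, $\Omega_{ab}\to+\infty$. Since $\partial_\mu\ell_i=N\ell_i^2$, we have $\partial_\mu\Omega_{ab}\ge N\ell^2/3-O(1+\ell)>0$. So $\Omega_{ab}$ has a unique zero in this interval, and it depends continuously on $A$. We always take $\mu$ to be this zero. Then
\begin{equation}\label{eq:sum}
\ell_1+\ell_2=2f+O(\eps).
\end{equation}

\textbf{Case (i).} Here $|\ell_1-\ell_2|=|\tau|\ell_1\ell_2\le f^2+O(\eps)$. As $f<1/10$, both $\ell_i$ lie in $[0.9f,1.1f]$. By \eqref{eq:entries} and Proposition~\ref{prop:numbers}, both $\Omega_{d_ie_i}$ are positive. Set $\nu=0$ in this case.

\textbf{Case (ii).} By symmetry, suppose that $\tau\ge4/f_*$. Then $\ell_2\le f/4$, so $\Omega_{d_2e_2}\le\frac9{32}f-h+O(\eps)<0$. Replace $A$ by $A^\nu=A-\nu E^{d_2e_2}$. This leaves $m_1$ unchanged, while \eqref{eq:m} with $\kappa=0$ gives $m_2=-\frac94\nu+O(\eps+\nu^2)$. Hence there is a first $\nu_0>0$ at which $m_2=m_1$, and $\nu_0=O(\eps)$.

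For $\nu\in[0,\nu_0]$, the value $m_*$ is unchanged and $\|A^\nu-\Sigma^0\|_{\max}=O(\eps)$, so the choice of $\mu$ above applies to $A^\nu$. At $\nu_0$ we have $\tau=0$, and thus $\Omega_{d_2e_2}>0$ as in case (i). Choose $\nu\in(0,\nu_0)$ with $\Omega_{d_2e_2}=0$. Then $\frac98\ell_2=h+O(\eps)$, and \eqref{eq:entries}, \eqref{eq:sum} give
\[
\frac{\Omega_{d_1e_1}}{\sqrt{\Omega_{d_1d_1}\Omega_{e_1e_1}}}=\frac{\frac94f-2h}{\frac94f+12g}+O(\eps)\ge\frac18-O(\eps)\ge\frac19.
\]

\textbf{Optimality.} In both cases, we check \eqref{eq:kkt} for $W=W(A^\nu,\lambda,\mu)\succ0$ and the original matrix $A$.
\begin{itemize}
\item On the diagonal, $W-A$ equals $\lambda$.
\item On $ab$, it equals $\lambda-\mu\in[0,\lambda]$, and $\Omega_{ab}=0$. In case (ii), it equals $\lambda-\nu\in[0,\lambda]$ on $d_2e_2$, and $\Omega_{d_2e_2}=0$.
\item On the other core edges it equals $\lambda$, so the entries of $\Omega$ must be nonnegative. We have shown this for $d_ie_i$. On $ac_i$ and $bc_i$, only $\ell_iH_i$ contributes, and its entries are positive. Finally, $\Omega_{d_ie_i}\ge0$ gives $\ell_i\ge\frac49f-O(\eps)$ for both $i$. By \eqref{eq:sum}, $\ell_i\le\frac{14}9f+O(\eps)$, so the entries $\Omega_{xy}$ in \eqref{eq:entries} are at least $4g-\frac76f-O(\eps)>0$.
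\item For a leaf $j$ of type $u$ and a parent $x$, $(W-A)_{xj}=-\lambda u_x$. The entry $(W^{-1})_{xj}=-(\beta_j)_x/\sigma_j^2$ has the sign of $-u_x$.
\item On the non-edges, $W^{-1}$ vanishes by \eqref{eq:inverse}. By Proposition~\ref{prop:margin}, the entries of $W-A$ there have absolute value at most $\frac{58}{63}\lambda+O(\eps)\le\lambda$.
\end{itemize}
Hence $W^{-1}=\Theta$.
\end{proof}

Between the two regimes of (ii), the network responds at least proportionally to $\tau$, and changing the penalty cannot cancel this response. To state this, set
\[
\|D\|_*=\|D_V\|_{\max}+\frac1N\sum_{j\text{ leaf}}\ \max_{x\in V\cup\{j\}}|D_{xj}|.
\]

\begin{prop}\label{prop:response}
There is a constant $C_1$ with the following property. If $(A,\lambda)$ and $(\tilde A,\tilde\lambda)$ are admissible, and $\tau=\tau(A,\lambda)$ and $\tilde\tau=\tau(\tilde A,\tilde\lambda)$ lie in $[-1,1]$, then
\[
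|\tau-\tilde\tau|\le C_1\Big(\dnet\big(\hat\Theta(\lambda;A),\hat\Theta(\tilde\lambda;\tilde A)\big)+\|A-\tilde A\|_*\Big).
\]
\end{prop}

\begin{proof}
Treat $\xi=(\lambda,\ell_1,\ell_2)$ as a free variable in the box $[0,1/5]\times[f_*/2,1]^2$. Define $\Omega$ by \eqref{eq:omega}, with $H_1,H_2,F$ evaluated at $\mu=m_1-1/(N\ell_1)$, and put
\[
\Phi_A(\xi)=\Big(\frac{\Omega_{d_1e_1}}{\sqrt{\Omega_{d_1d_1}\Omega_{e_1e_1}}},\ \frac{\Omega_{d_2e_2}}{\sqrt{\Omega_{d_2d_2}\Omega_{e_2e_2}}},\ \frac{\Omega_{ab}}{2h+12g}\Big).
\]
Let $\Phi=(\phi_1,\phi_2,\phi_3)$ be the same map computed from the right-hand sides of \eqref{eq:entries}. Then $\phi_1$ and $\phi_2$ are bounded away from $1$, and
\[
\frac{\phi_i}{1-\phi_i}=\frac{\frac98\ell_i-h}{2h+12g}\quad(i=1,2),\qquad
\psi(\lambda)=\frac{\phi_1}{1-\phi_1}+\frac{\phi_2}{1-\phi_2}-\frac94\phi_3.
\]
As $\psi'>0$, we recover $\lambda$, and then $\ell_1$ and $\ell_2$, as Lipschitz functions of $\Phi(\xi)$. So $\Phi$ has a Lipschitz inverse.

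The function $m$ is smooth and $m(Q,\cdot)=0$, so $\mu$ and its first derivatives in $\xi$ are $O(\eps)$. The sum in $F$ has $51N$ uniformly smooth terms and is divided by $N$. Therefore $\Phi_A-\Phi$ has Lipschitz constant $O(\eps)$. For small $\gamma_0$, the inverse of $\Phi_A$ is then also Lipschitz, with an absolute constant. The same smoothness gives $\sup|\Phi_A-\Phi_{\tilde A}|=O(\|A-\tilde A\|_*)$.

Let $\xi$ and $\tilde\xi$ be the points given by Proposition~\ref{prop:solution}(i). We obtain
\[
|\xi-\tilde\xi|=O\big(|\Phi_A(\xi)-\Phi_{\tilde A}(\tilde\xi)|+\|A-\tilde A\|_*\big).
\]
The third coordinates of $\Phi_A(\xi)$ and $\Phi_{\tilde A}(\tilde\xi)$ vanish. The other two are $-\pi_{d_1e_1}$ and $-\pi_{d_2e_2}$ of the respective solutions. Finally, $1/\ell_2-1/\ell_1$ is Lipschitz on the box.
\end{proof}

\subsection{Instability of inferred networks}

We now compute the effect of one observation on $\tau$, simultaneously for all penalties.

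\begin{prop}\label{prop:sample}
There are constants $C_2,\gamma_1>0$ with the following property. Let $0<\kappa\le\gamma_1$, $n\ge C_2$, $t>0$ and $L=N\kappa$, and draw the observations from $\mathcal N(0,\Sigma^\kappa)$. With probability at least $\gamma_1\min(1,t\sqrt n)$, we have $\|S-\tilde S\|_*\le C_2/n$, and there is $T_0\in[-t,t]$ such that, for all $\lambda,\tilde\lambda\in[0,1/5]$,
\[
\tau(S,\lambda)-LT_0\quad\text{and}\quad LT_0-\tau(\tilde S,\tilde\lambda)\quad\text{lie in}\quad\Big[\Big(1+\frac4{f_*}\Big)\frac Ln,\ C_2\frac Ln\Big].
\]
\end{prop}

\begin{proof}
Write $\Sigma=\Sigma^\kappa$, and let $v_i\in\mathbb R^V$ be $v$ placed on $K_i$. The vectors $w_i=\Sigma_V^{1/2}v_i/\sqrt{8\kappa}$ have norm one. The restriction of $\Sigma_Vv_i$ to $K_0$ is $(2\kappa,2\kappa)$. Conditional independence given $K_0$ then yields $w_1^\top w_2=\kappa/(1+\kappa)\in[0,1/2]$. For a symmetric matrix $D$, write $\bar D=\Sigma_V^{-1/2}D_V\Sigma_V^{-1/2}$ and
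\[
T(D)=\frac{v_2^\top D_Vv_2-v_1^\top D_Vv_1}{8\kappa}=w_2^\top\bar Dw_2-w_1^\top\bar Dw_1.
\]
If $\|\bar S-I\|_{\mathrm{op}}\le2/\sqrt n$, then $|(S_V-\Sigma_V)v_i|^2=O(\kappa/n)$. Since $Qv=0$, \eqref{eq:m} then gives, uniformly in $\lambda$,
\begin{equation}\label{eq:tau}
\tau(S,\lambda)=L\big(T(S)+O(1/n)\big).
\end{equation}
The same statement holds for $\tilde S$.

\textbf{The common observations.} Let $S^-$ be the average of $\y_l\y_l^\top$ over $l<n$, and let $Z=\sqrt{n-1}(\bar S^--I)$. By the Wishart formula in dimension eight, the density of $Z$ is proportional to
\[
\det(I+Z/\sqrt{n-1})^{(n-10)/2}\exp(-\sqrt{n-1}\operatorname{tr}Z/2).
\]
This expression converges to $\exp(-\|Z\|_F^2/4)$ uniformly on bounded sets. By Chebyshev's inequality, a fixed large ball has probability at least $1/2$. So for large $n$, the density is bounded below by a positive constant on $\{\|Z\|_F\le1\}$. Put
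\[
T_0=\frac{n-1}nT(S^-)=\frac{\sqrt{n-1}}n(w_2^\top Zw_2-w_1^\top Zw_1).
\]
This is a linear form in $Z$ of norm $O(n^{-1/2})$. The event $\{\|Z\|_F\le1,\ |T_0|\le t\}$ therefore has probability at least a constant times $\min(1,t\sqrt n)$.

\textbf{The resampled observation.} Let $z$ and $\tilde z$ be the core parts of $\y_n$ and $\ty_n$, multiplied by $\Sigma_V^{-1/2}$. Then $T(\y_n\y_n^\top)=(w_2^\top z)^2-(w_1^\top z)^2$. For any constant $\Gamma$, the event
\[
T(\y_n\y_n^\top)\ge\Gamma,\qquad T(\ty_n\ty_n^\top)\le-\Gamma
\]
has probability bounded below, uniformly in $\kappa$. The variables $|z|^2$, $|\tilde z|^2$, $\|\y_n\y_n^\top\|_*$ and $\|\ty_n\ty_n^\top\|_*$ have bounded expectations. By Markov's inequality, we keep half of this probability if we also require all four to be at most a large constant $\Gamma'$.

\textbf{Conclusion.} The two events are independent. On their intersection, $\|S-\tilde S\|_*\le2\Gamma'/n$. For large $n$, the matrix $\bar S-I=(\sqrt{n-1}Z+zz^\top-I)/n$ has operator norm at most $2/\sqrt n$, and likewise for $\tilde S$. Moreover, $T(S)-T_0$ and $T_0-T(\tilde S)$ lie in $[\Gamma/n,\Gamma'/n]$. The constant in \eqref{eq:tau} does not depend on $\Gamma$, so a large enough $\Gamma$ gives the claim.
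\end{proof}

Independent copies of the module now give the main result.

\begin{theorem}\label{thm:low}
For every $\alpha\in(0,1)$, there are $C_\alpha,\gamma_\alpha>0$ with the following property. Suppose that
\[
C_\alpha\sqrt{\frac{\log p}n}\le\lambda_0\le\frac15,\qquad\lambda_0p\ge C_\alpha,
\]
and let $\Lambda=[\lambda_0,1/5]$. There is a positive definite block-diagonal $p\times p$ matrix $\Sigma$, with unit diagonal and a graph of at most $3p$ edges, such that the following hold together with probability at least $1-\alpha$.
\begin{enumerate}
\item[(a)] For every threshold in $\Lambda$, Step 1 returns exactly the blocks of $\Sigma$, from both $S$ and $\tilde S$.
\item[(b)] Some block $M$ satisfies
\[
\inf_{\lambda,\tilde\lambda\in\Lambda}\dnet\big(\hat\Theta(\lambda;S_M),\hat\Theta(\tilde\lambda;\tilde S_M)\big)\ge\gamma_\alpha\,r(n,\lambda_0p).
\]
\item[(c)] If $\lambda_0p\ge C_\alpha n^{3/2}$, this block contains a pair $j,k$ such that, for all $\lambda,\tilde\lambda\in\Lambda$,
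\[
|\pi_{jk}(\hat\Theta(\lambda;S_M))|\ge1/9\qquad\text{and}\qquad\hat\Theta(\tilde\lambda;\tilde S_M)_{jk}=0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{The model.} Put $p_0=\lambda_0p$ and $\kappa=\gamma_2\lambda_0$, where $\gamma_2$ is a small constant. The integer $N$ is chosen below, always with $L=N\kappa\ge4/f_*$. Let $\Sigma$ consist of
\[
k_0=\Big\lfloor\frac p{51N+8}\Big\rfloor\ge\Big\lfloor\frac{\gamma_2p_0}{59L}\Big\rfloor
\]
blocks $\Sigma^\kappa$, with the remaining variables isolated. Each module has at most $102N+19$ edges, so there are at most $3p$ in total.

For a small constant $\gamma_3$, let $\mathcal E$ be the event that $\|S-\Sigma\|_{\max}$ and $\|\tilde S-\Sigma\|_{\max}$ are at most $\gamma_3\kappa$. By Bernstein's inequality, $\mathbb P(\mathcal E^c)\le4p^2e^{-\gamma n\lambda_0^2}$ for a constant $\gamma>0$. This is at most $\alpha/2$ when $C_\alpha$ is large.

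Within a module, the pairs with $|\Sigma_{jk}|\ge2/9$ form a connected graph. Since $\gamma_3\kappa<\min(\lambda_0,2/9-1/5)$, statement (a) holds on $\mathcal E$. On the same event, every module of either sample is admissible for every penalty in $\Lambda$. Indeed, $\eps=O(\kappa)\le\gamma_0\lambda_0$, and \eqref{eq:m} gives $m_i=\kappa+O(\gamma_3\kappa)\ge\kappa/2\ge2/(f_*N)$.

The modules are independent. The probability that none of them realizes the event of Proposition~\ref{prop:sample} is thus at most
\begin{equation}\label{eq:fail}
\exp\big(-\gamma_1k_0\min(1,t\sqrt n)\big).
\end{equation}
In each case below we make this at most $\alpha/2$. We then work on $\mathcal E$, with a module $M$ that realizes the event.

\textbf{Case $p_0\ge C_\alpha n^{3/2}$.} Take $N=\lceil n/\kappa\rceil$ and $t=1/n$, so that $n\le L\le2n$. Then $k_0/\sqrt n$ is at least a constant times $C_\alpha$, and \eqref{eq:fail} is at most $\alpha/2$ for large $C_\alpha$. For all $\lambda,\tilde\lambda\in\Lambda$,
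\[
\tau(S_M,\lambda)\ge4/f_*,\qquad\tau(\tilde S_M,\tilde\lambda)\le-4/f_*.
\]
Proposition~\ref{prop:solution}(ii) gives (c) for the pair $d_1,e_1$, and (b) follows.

\textbf{Remaining case.} Write $r=r(n,p_0)$. For a small $\eta>0$ depending on $\alpha$, take $N=\lceil\eta nr/\kappa\rceil$ and $t=1/(2L)$. We choose $\eta$ first and $C_\alpha$ afterwards. Since $nr\ge\min(p_0,\sqrt n)\ge C_\alpha$, we can ensure that
\[
\eta nr\le L\le2\eta nr,\qquad L\ge\max(4/f_*,C_1C_2).
\]
By the definition of $r$, we have $p_0/L\ge1/(2\eta)$ and $p_0\sqrt n/L^2\ge1/(4\eta^2)$. So \eqref{eq:fail} is at most $\alpha/2$ for small $\eta$.

For $\lambda,\tilde\lambda\in\Lambda$, put $\tau=\tau(S_M,\lambda)$ and $\tilde\tau=\tau(\tilde S_M,\tilde\lambda)$. Then $|\tau|,|\tilde\tau|\le1/2+2C_2\eta\le1$ and $\tau-\tilde\tau\ge2L/n$. Proposition~\ref{prop:response} gives
\[
\dnet\big(\hat\Theta(\lambda;S_M),\hat\Theta(\tilde\lambda;\tilde S_M)\big)\ge\frac{2L}{C_1n}-\frac{C_2}n\ge\frac L{C_1n}\ge\frac\eta{C_1}\,r.\qedhere
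\]
\end{proof}

The block $M$ does not depend on the penalties. The theorem therefore covers every procedure that chooses its cut in $\Lambda$ and then a penalty in $\Lambda$ for each module, even one that sees both samples. By (a), it also covers the one-step Graphical Lasso. If $p\ge n^2$ and $\log p/n$ is small, (c) holds for all penalties from $C_\alpha\sqrt{\log p/n}$ to $1/5$. Some upper restriction is necessary, since a large penalty returns the empty network.

For fixed $\lambda_0$, and with constants that depend on it, the theorem also holds for the sample correlation matrices $R$ and $\tilde R$. On $\mathcal E$ we have $\|R-\Sigma\|_{\max}=O(\|S-\Sigma\|_{\max})$ and, in each module, $\|R-\tilde R\|_*=O(\|S-\tilde S\|_*)$. On the event constructed in Proposition~\ref{prop:sample},
\[
R_V=S_V-\tfrac12(D\Sigma_V+\Sigma_VD)+O(1/n),
\]
where $D$ is the diagonal part of $S_V-\Sigma_V$. The quantity $v_i^\top D\Sigma_Vv_i=4\kappa(D_{aa}+D_{bb})$ does not depend on $i$. Hence $\tau(R,\lambda)=L(T(S)+O(1/(\kappa n)))$, and likewise for $\tilde R$. This replaces \eqref{eq:tau}, and the rest of the proof is unchanged.

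\section{Discussion and conclusion}\label{sec:disc}

The two steps of the Graphical Lasso tolerate very different dimensions. The dendrogram is stable whenever $\log p=o(n)$. In that range, and for a fixed penalty in $(0,1/5]$, the network is stable in every model if $p=o(n^{3/2}/\sqrt{\log n})$, and unstable in some model once $p\ge n^{3/2}$. Exact recovery of the modules does not prevent this, and neither does any tuning rule restricted to a fixed interval $[\lambda_0,1/5]$. For such rules, a guarantee in $\dnet$ for the full method of \cite{DGM} must restrict the dimension or the model.

Our example has hubs of high degree and large constants, so it does not contradict the experiments of \cite{DGM}. It shows that one strong edge can disappear, and gives no useful lower bound on the normalized Hamming distance. We do not prove that the unrestricted slope heuristic or BIC selects values in $\Lambda$, and we do not settle the stability of the partition that they select.

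Two gaps remain between Theorems~\ref{thm:up} and~\ref{thm:low}. The first is the factor $(\log p)^{1/4}$. The second is the dependence on a vanishing penalty: for $\lambda$ equal to a large constant times $\sqrt{\log p/n}$, our bounds only place the critical dimension between $n$ and $n^2$.

\end{document}
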